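# Guiding synchrony through diluted networks that look random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feed-forward chains can carry pulses of synchronous spikes through a neural circuit. Does a working chain have to be visible in the wiring? We answer this question for a discrete-time pulse model with equal excitatory weights, in the limit of strongly diluted networks whose layers are large but hold a vanishing fraction of the neurons. Let a random fraction $f$ of the neurons and a random fraction $r$ of the synapses among them be reconstructed. With linear coupling and a fixed membrane potential distribution of integrate-and-fire type, every transmitting chain is detectable for all $f,r>0$. With strongly amplifying dendritic spikes that elicit a somatic spike with probability $q$, long chains have a sharp threshold at $fr=q$. Above it, every transmitting chain is detectable, however it was built. Below it, and for suitably tuned dendrites, there are networks that guide synchrony persistently although no test can distinguish their reconstruction from that of a random network. In the same limit, a purely random network contains working chains of $L$ layers if $L<1/(1-q)$ and none if $L>1/(1-q)$.

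## I. Introduction

Synfire chains are a classical proposal for reliable signaling in noisy cortical circuits [1]. Embedding them in recurrent networks is delicate, and the usual constructions rely on dense or very strong connections [2]. Jahnke, Timme and Memmesheimer [3] pointed out that such prominent structures are not observed. Using mean-field approximations and simulations, they found that fast dendritic spikes let much weaker chains guide synchrony, and they suggested that connectomes would help to separate the roles of structure and dendrites. Related work treats propagation in isolated chains, amplification by hubs, and the storage and learning of sequences [4,5].

How inconspicuous can a working chain be? Reading memories from wiring is a stated goal of connectomics [6], and methods exist for particular attractor networks and chains [7]. To conclude anything from a failure to find a chain, however, one needs to know whether function forces visibility. We know of no earlier result that decides this.

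In this article, we determine when it does, for sparse pulses in the strongly diluted limit of a reduced model taken from [3]. First, we show that with linear coupling every transmitting chain can be detected from any fixed fraction of the circuit. Second, we construct chains with nonlinear coupling that guide synchrony and are invisible in reconstructions of up to an explicit completeness. These chains may pass through every neuron. Third, we prove that no other wiring and no other response function of the same reliability can hide a chain beyond that point. Finally, we obtain the maximal length of the working chains that occur in a network with no modification at all.

The invisibility proof builds on the truncated second moment method, which gives sharp thresholds for planted submatrices and subgraphs [8], and on low-degree expansions of likelihood ratios [9]. For sparse graphs with many planted groups, the bounds in [10] generally differ by a constant factor. For planted dense cycles, those in [11] differ by a logarithmic factor. A comparison with the threshold for propagation needs the exact constant, which we obtain for directed chains with any number of layers.

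## II. Models and Methods

### A. Pulse model

*Dynamics.* A network is a directed graph on $N$ neurons without loops, with $W_{ij}=1$ if $j$ projects to $i$. A pulse is a set $X$ of simultaneously spiking neurons. It delivers $h_i(X)=\sum_{j\in X}W_{ij}$ inputs to neuron $i$. One delay later, the neurons spike independently with probabilities $g(h_i(X))$. As in [3], the response function is
$$g(h)=p_f(\sigma(\epsilon h)).$$
Here $\epsilon$ is the coupling strength, and $p_f(v)$ is the ground state probability that the membrane potential lies within $v$ of the threshold. We take $p_f$ nondecreasing and independent of $N$, with $p_f(0)=p_f(0+)=0$.

Linear coupling means $\sigma(v)=v$. Nonlinear coupling means $\sigma(v)=v$ for $v\le\Theta_b$ and $\sigma(v)=\kappa$ otherwise. We fix $\kappa$ and call $q=p_f(\kappa)>0$ the *reliability*. The parameters $\epsilon$ and $\Theta_b$ may depend on $N$. All neurons, inside and outside the chain, have the same response function.

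*Scaling.* In the *random network*, connections are present independently with probability $p$. For layers of size $\omega$, put
$$a=\omega/N,\qquad \Lambda=\ln(1/a),\qquad \mu=p\omega .$$
Throughout, $N\to\infty$ and, for some fixed $\alpha>0$,
$$a\to0,\qquad \omega\ge N^{\alpha},\qquad 1\le\mu\le a^{-o(1)}. \tag{1}$$
The last condition expresses strong dilution. We write whp for "with probability tending to one", and $c,C$ for positive constants that may change from line to line.

*Chains.* A chain consists of disjoint layers $A_1,\dots,A_L$ of size $(1+o(1))\omega$, where $2\le L\le1/a$. Its links are $t\to t+1$ for $1\le t\le M$. An open chain has $M=L-1$. A ring has $M=L\ge3$, with indices taken modulo $L$. An *$x$-thinning* of a set keeps each element independently with probability $x$.

A chain *transmits* if, for a constant $x\in(0,1]$ and every link, a pulse that is an $x$-thinning of $A_t$ has two effects:

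(i) whp at least $(x-o(1))\omega$ neurons of $A_{t+1}$ spike next;

(ii) the expected size of the whole next pulse is $O(\omega)$.

The constant $x$ and the error terms are fixed in advance and are uniform in $t$. These conditions formalize the two requirements of [3], that a pulse neither fade nor explode.

*Reconstruction.* Fix $f,r\in(0,1]$. Each neuron is observed independently with probability $f$. Each connection between observed neurons is then found independently with probability $r$. The observer is not told the layers.

An ensemble of networks is *invisible* if the total variation distance between its reconstruction and that of the random network tends to zero. No test then does asymptotically better than guessing.

Transmitting chains are *detectable* if one test whp accepts the reconstruction of the random network and whp rejects that of every network containing a transmitting chain. The test may depend on the parameters, including $g$ and $x$.

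### B. Chain ensemble

Give the neurons independent labels $\xi_i$, equal to each $t\in\{1,\dots,L\}$ with probability $a$ and to $0$ otherwise. Let $A_t=\{i:\xi_i=t\}$. We use the covariance rule familiar from Hebbian models [12],
$$e_t(\xi)=\mathbf 1\{\xi=t\}-a,\qquad \psi(\xi,\xi')=\sum_{t=1}^M e_t(\xi)\,e_{t+1}(\xi').$$
On links, $\psi$ equals $\psi_*=1-2a+Ma^2\in[1-2a,1]$. Elsewhere $-2a\le\psi\le a$. If either argument is fixed and the other is a random label, then
$$\mathbb E\psi=0,\qquad \mathbb E|\psi|\le3a. \tag{2}$$

Given the labels, connections $j\to i$ are present independently with probability $p+\Delta\psi(\xi_j,\xi_i)$. The connectivity along the chain is $p_1=p+\Delta\psi_*$. For a fixed *strength* $s>0$, we choose $\Delta$ so that the enhancement $y=p_1/p>1$ solves
$$\mu\,\varphi(y)=s\Lambda,\qquad \varphi(y)=y\ln y-y+1. \tag{3}$$
We call this ensemble $P_s$. If $\mu/\Lambda\to\infty$, then $y-1\sim\sqrt{2s\Lambda/\mu}\to0$, so the enhancement is arbitrarily mild.

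For $y\ge1$, elementary calculus gives
$$\frac{(y-1)^2}{2y}\le\varphi(y)\le(y-1)\ln y,\qquad \ln y\le(1+\ln y)\frac{y-1}{y}. \tag{4}$$
Together with (3) and $\mu\ge1$, this yields
$$y=O(\Lambda),\qquad \frac{s\Lambda}{1+\ln y}\le\frac{\mu(y-1)^2}{y}\le2s\Lambda. \tag{5}$$
In particular $p_1\to0$, and all connection probabilities lie in $[0,p_1]$ for large $N$.

### C. Finner's inequality

Besides the Chernoff and Hoeffding bounds, we use the following result [13]. Let the nonnegative functions $F_R$ depend on subsets $R$ of a finite family of independent random variables. If weights $w_R\ge0$ satisfy $\sum_{R\ni j}w_R\le1$ for each variable $j$, then
$$\mathbb E\prod_RF_R^{w_R}\le\prod_R(\mathbb EF_R)^{w_R}. \tag{6}$$

## III. Results

### A. Chains with linear coupling

Is prominence unavoidable without dendritic spikes? In the diffusion approximation, the membrane potential density of an integrate-and-fire neuron vanishes linearly at threshold [14]. Hence
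$$p_f(v)\ge c\min(v^2,1). \tag{7}$$

**Theorem 1.** *Assume (1), (7) and linear coupling of any strength $\epsilon$. Transmitting chains are detectable for all $f,r>0$. Moreover, every network that contains one satisfies, in operator norm,*
$$\|W-p\mathbf 1\mathbf 1^{T}\|\ge c\sqrt{\mu}\,\sqrt{pN}.$$

*Proof.* Write $h_i=h_i(A_1)$. By (i) and monotonicity, at least $x\omega/3$ neurons of $A_2$ have $p_f(\epsilon h_i)\ge x/2$. Since $p_f(0+)=0$, these neurons satisfy
$$h_i\ge c/\epsilon. \tag{8}$$
Any neuron $i$ receives at least $xh_i/2$ inputs from the thinned layer with probability at least $x/2$. Thus (ii) and (7) give
$$\sum_i\min(\epsilon^2h_i^2,1)\le C\omega. \tag{9}$$

Reject a reconstruction in either of two cases:

- some set of at least $f\omega/2$ neurons projects to fewer than $a^{1/4}N$ neurons;
- at least $a^{-1/5}\omega$ connections lead from one set of at most $2\omega$ neurons to another.

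For given sets in the random network, and given that about $fN$ neurons are observed, the Chernoff bound and (1) bound these probabilities by $e^{-cN}$ and $\exp(-a^{-1/5}\omega)$. It suffices to check $e^{O(\omega\Lambda)}$ choices of sets, so the random network is whp accepted.

Now take a transmitting chain. If $\epsilon\ge a^{1/4}$, then (9) shows that $A_1$ projects to $O(\sqrt aN)$ neurons, and the first case occurs whp. If $\epsilon<a^{1/4}$, the neurons in (8) have at least $ca^{-1/4}$ inputs from $A_1$. Whp at least $c\omega$ of them are observed and retain at least a fraction $fr/2$ of these inputs, so the second case occurs.

For the norm, apply $W-p\mathbf 1\mathbf 1^T$ to the indicator of $A_1$. The result has entries $h_i-(1+o(1))\mu$. If half of the neurons have $h_i<\mu/2$, its squared length is at least $cN\mu^2$. Otherwise (9) gives $\epsilon\mu\le C\sqrt a$, and the neurons in (8) contribute at least $c\omega\mu^2/a=cN\mu^2$. Dividing by $|A_1|$ proves the bound. ∎

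For $pN\ge\ln N$, the same norm is whp $O(\sqrt{pN})$ in the random network [15]. Once $\mu$ exceeds a constant, a linearly coupled chain therefore produces a spectral outlier.

### B. Chains with nonlinear coupling

Dendritic spikes change this conclusion. Put $\gamma=e^{-\sqrt\Lambda}/(\mu y)$. By (1) and (5), we have $\gamma\to0$, $\gamma=a^{o(1)}$ and $\gamma^2\omega=\omega^{1-o(1)}$.

**Theorem 2.** *Assume (1) and draw the network from $P_s$.*

*(a) Guidance. If $qs>1$, there are deterministic choices of $\epsilon$ and $\Theta_b$, with $p_f(\Theta_b)\le a^2$, for which the network whp has the following property. Start from a $q$-thinning of $A_1$, altered arbitrarily in at most $\gamma\omega$ neurons. With probability at least $1-2Te^{-\gamma^2\omega/2}$, the successive pulses satisfy*
$$|X_t\cap A_t|\ge(q-3\gamma)\omega,\qquad |X_t\setminus A_t|\le\gamma\omega\qquad(t\le T).$$
*Here $T$ is arbitrary for a ring and $T\le L$ for an open chain. The same holds from every starting layer, so the chain transmits with $x=q$.*

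*(b) Invisibility. If $\limsup frs\,M/L<1$, the ensemble is invisible.*

*(c) Complete connectomes. Let $s$ be arbitrary, and let $F$ be any sum of terms that each depend on the connections among at most $\omega/\Lambda^3$ neurons. With $Q$ denoting the random network,*
$$|\mathbb E_{P_s}F-\mathbb E_QF|\le C\sqrt a\,\Lambda^3\sqrt{\operatorname{Var}_QF}.$$

Parts (a) and (b) hold together for a suitable $s$ whenever $\limsup frM/L<q$. Part (c) covers, for example, all counts of motifs up to the stated size.

*Proof of (a).* Fix $\zeta\in(0,1/3)$ with $qs(1-3\zeta)^2>1$. Define a margin and a threshold by
$$w=\zeta q\mu(y-1),\qquad \theta=q\mu y-2w.$$
By (5), $w\ge c\Lambda/\ln\Lambda$. Set $\Theta_b=\epsilon\theta$, with $\epsilon$ so small that $p_f(\Theta_b)\le a^2$. Then $g(h)=q$ for $h>\theta$, and $g(h)\le a^2$ otherwise. Whp all layer sizes are within $\gamma\omega$ of $\omega$, and we condition on such labels.

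*Step 1: a typical pulse selects the next layer.* Fix $S\subset A_t$ with $\big||S|-q\omega\big|\le2\gamma\omega$. Call a neuron of $A_{t+1}$ unsafe if $h_i(S)\le\theta+w$. Call any other neuron unsafe if $h_i(S)\ge\theta-w$.

A neuron of $A_{t+1}$ has mean input at least $q\mu y-1$. By the Chernoff bound and (5), it is unsafe with probability at most
$$\exp\!\Big(-\frac{(w-1)^2}{2q\mu y}\Big)\le\exp\!\Big(-\frac{c\Lambda}{1+\ln y}\Big)=o(\gamma).$$
For $y\le e$, the last step follows from $\gamma=a^{o(1)}$. For $y>e$, Eq. (3) gives $\mu<s\Lambda$, so that $\ln(1/\gamma)=O(\sqrt\Lambda)$.

Any other neuron has mean input at most $q\mu+3e^{-\sqrt\Lambda}$. Write $\theta-w=q\mu y'$, where $y'=1+(1-3\zeta)(y-1)$. The Chernoff bound with parameter $\ln y'$ shows that the neuron is unsafe with probability at most
$$2e^{-q\mu\varphi(y')}\le2a^{qs(1-3\zeta)^2}\le a^{1+c}.$$
Here we used that $\varphi(1+v)/v^2$ decreases in $v$.

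The number of unsafe neurons is therefore a sum of independent indicators with mean $o(\gamma\omega)$. It exceeds $\gamma\omega/4$ with probability at most $e^{-\gamma\omega/4}$.

Call $S$ *safe* if it has the stated size and at most $\gamma\omega/4$ unsafe neurons. Averaged over the connections, a $q$-thinning of $A_t$ fails to be safe with probability at most $3e^{-\gamma^2\omega}$. By Markov's inequality and a union bound, the network is whp such that this probability is at most $e^{-\gamma^2\omega/2}$ for every link.

*Step 2: errors affect few neurons.* Whp, for every set $U$ with $|U|\le\gamma\omega$, fewer than $\gamma\omega/4$ neurons have $h_i(U)\ge w$. Indeed, for fixed $U$ these events are independent, and each has probability at most $(\gamma\omega p_1)^w=e^{-w\sqrt\Lambda}$. There are $e^{O(\gamma\omega\Lambda)}$ choices of $U$ and of $\lceil\gamma\omega/4\rceil$ receiving neurons. Since $w\sqrt\Lambda/\Lambda\to\infty$, a union bound applies.

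*Step 3: induction.* At each step, give every neuron a fresh uniform variable on $[0,1]$, and let it spike if that variable is at most $g(h_i)$. Let $S_t$ be the set of neurons of $A_t$ whose variable at step $t$ is at most $q$. This is a $q$-thinning, and we use $S_1$ as the initial one.

Outside an event of probability $2Te^{-\gamma^2\omega/2}$, all $S_t$ have the stated size, all that precede a link are safe, and at each step at most $\gamma\omega/2$ variables are at most $a^2$. The last bound holds because $Na^2=o(\gamma\omega)$.

Suppose that $U=X_t\triangle S_t$ has at most $\gamma\omega$ elements. By Steps 1 and 2, all but $\gamma\omega/2$ neurons satisfy $h_i(X_t)>\theta$ exactly when $i\in A_{t+1}$. Subthreshold inputs add at most $\gamma\omega/2$ spikes. Hence $|X_{t+1}\triangle S_{t+1}|\le\gamma\omega$, and the claim follows by induction. ∎

*Proof of (c).* We work in a setting that also serves for (b). Take $n$ neurons, with $n/N$ tending to a positive constant and with the same label distribution. Multiply $p,p_1,\Delta$ by $r$, keeping their names. Part (c) is the case $n=N$, $r=1$. Put
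$$k=na,\qquad \beta=\frac{\Delta^2}{p(1-p)}.$$
By (5), $\beta k=O(\Lambda^2)$.

Let $\mathcal L_\xi$ be the likelihood ratio with respect to the random network $Q$, given the labels, and let $\mathcal L=\mathbb E_\xi\mathcal L_\xi$. Norms refer to $Q$. The functions
$$\chi_H=\prod_{(j\to i)\in H}\frac{W_{ij}-p}{\sqrt{p(1-p)}},$$
indexed by sets $H$ of connections, form an orthonormal basis. The coefficients of $\mathcal L$ are
$$\hat{\mathcal L}(H)=\beta^{|H|/2}\,\mathbb E\prod_{(j\to i)\in H}\psi(\xi_j,\xi_i).$$
Let $\Pi_D$ project onto the $\chi_H$ for which $H$ touches at most $D$ neurons. We claim that
$$\|\Pi_D\mathcal L-1\|_2^2=O(a\Lambda^6)\qquad\text{if }D\beta\le1. \tag{10}$$

Consider a connected $H$ on $v\le D$ neurons. By (2), its coefficient vanishes if some neuron meets only one connection, so we may assume $|H|\ge v$. Bounding $|\psi|$ by one outside a spanning tree gives $|\mathbb E\prod\psi|\le(3a)^{v-1}$. The squared coefficients for a given $v$ therefore sum to at most
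$$\frac{n^v}{v!}(3a)^{2v-2}\sum_{l\ge v}\frac{(v^2\beta)^l}{l!}\le\frac{n^v}{v!}(3a)^{2v-2}\frac{(v^2\beta)^v}{v!}e^{v}\le\frac{(9e^3a\beta k)^v}{9a^2}.$$
The sum over $v\ge3$ is $O(a\Lambda^6)$.

For $v=2$, the set $H$ is a reciprocal pair. At most one of its directions is a link, so $|\mathbb E\prod\psi|\le12a^2$. These terms contribute $O(n^2\beta^2a^4)=O(a^2\Lambda^4)$.

Coefficients factor over connected components. The sum over all nonempty $H$ is thus at most $\exp(O(a\Lambda^6))-1$, which proves (10). Part (c) follows from the Cauchy–Schwarz inequality. ∎

*Proof of (b).* Let $I$ be the relative entropy of Bernoulli$(p_1)$ with respect to Bernoulli$(p)$. It equals $p\varphi(y)+(1-p)\varphi\big(\tfrac{1-p_1}{1-p}\big)$. The second term is at most $(p_1-p)^2/(1-p)$, so (4) and $p_1\to0$ give $I=(1+o(1))p\varphi(y)$.

Take $n'=\lceil(1+\delta)fN\rceil$ and $n=\lceil(1+2\delta)fN\rceil$. The ensemble is defined even if $n>N$. By (3) and the hypothesis, we can fix $\delta>0$ so small that
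$$kI\,M/L\le(1-6\delta)\Lambda. \tag{11}$$
Whp at most $n'$ neurons are observed, and they are chosen independently of the network. It therefore suffices to show that the total variation distance on $n'$ neurons tends to zero. The Appendix proves the following estimate for the larger system of $n$ neurons.

**Lemma 1.** *Under (11), there is an event $G$ of labels and connections, invariant under permutations of the neurons, whose complement has probability at most $\exp(-N^{\alpha/2})$ in the chain ensemble, and for which $\mathcal L'=\mathbb E_\xi[\mathcal L_\xi\mathbf 1_G]$ satisfies $\|\mathcal L'\|_2^2\le\exp(O(\ln^4N))$.*

This bound diverges, but discarding the extra neurons compensates for it. Let $\mathsf E$ be the conditional expectation under $Q$ given the connections among the first $n'$ neurons. Then $\mathsf E\mathcal L$ is the likelihood ratio of interest. With $D=\lceil\ln^5N\rceil$,
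$$\|\mathsf E\mathcal L-1\|_1\le\|\mathcal L-\mathcal L'\|_1+\|\Pi_D\mathcal L-1\|_2+\|\Pi_D(\mathcal L-\mathcal L')\|_2+\|\mathsf E(1-\Pi_D)\mathcal L'\|_2 .$$

The first term equals $\Pr(G^c)$, and the second tends to zero by (10). The third involves at most $n^D2^{D^2}$ coefficients. Each is bounded by $\|\chi_H\|_\infty\Pr(G^c)\le N^{D^2}\exp(-N^{\alpha/2})$, so this term also tends to zero.

For the fourth term, note that $\mathsf E$ retains exactly those $\chi_H$ that involve only the first $n'$ neurons. Since $\mathcal L'$ is permutation invariant, the squared coefficients on $v$ neurons are retained in the proportion $\binom{n'}{v}/\binom nv\le(n'/n)^v$. The square of the fourth term is thus at most $(n'/n)^D\exp(O(\ln^4N))\to0$. ∎

### C. Arbitrary wiring and arbitrary response functions

Could a better design, or a different nonlinearity, hide a chain from a more complete reconstruction? The next theorem excludes this. It assumes neither a random construction nor a monotone response.

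**Theorem 3.** *Assume (1), and let $g$ be any response function, possibly depending on $N$, with $0\le g\le q$. If $\liminf frM/L>q$, transmitting chains are detectable.*

*Proof.* We may assume that $L$ is bounded, since a longer chain contains an open segment of a fixed length $L_0$ with $fr(L_0-1)/L_0>q$. Choose $\delta>0$ with
$$(1-2\delta)Mfr/q>(1+\delta)L. \tag{12}$$
Condition (i) forces $x\le q$, so $\rho=x/(fr)<1$.

The test replays the dynamics inside the reconstruction, with fewer spike failures to make up for the missing data. For a set $S$ of observed neurons and an observed neuron $i\notin S$, define
$$u_i(S)=\mathbb E_R\,g(h_i(R)).$$
Here $R$ is a $\rho$-thinning of $S$, and $h_i$ counts only reconstructed connections. Reject if there are disjoint observed sets $S_1,\dots,S_L$, with sizes between $(1-\delta)f\omega$ and $(1+\delta)f\omega$, such that every link satisfies
$$\sum_{i\in S_{t+1}}u_i(S_t)\ge(1-\delta)xf\omega,\qquad\sum_{i\notin S_t}u_i(S_t)\le\Lambda\omega. \tag{13}$$

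*A transmitting chain is rejected.* Let $S_t$ be the observed part of $A_t$, and set $u_i=0$ for unobserved $i$. Given $S_t$, the variables $u_i(S_t)$ with $i\notin A_t$ are independent and lie in $[0,1]$. The mean of each is $f$ times the probability that $i$ spikes, in the true network, in response to an $(x/f)$-thinning of $S_t$.

Averaged over $S_t$, that pulse is an $x$-thinning of $A_t$. By (i) and Markov's inequality, the first sum in (13) whp has conditional mean at least $(x-o(1))f\omega$. Hoeffding's inequality then gives the first bound. By (ii), the second sum has mean $O(\omega)$, and Markov's inequality gives the second bound.

*The random network is accepted.* Condition on the set of observed neurons, which whp has size $(1+o(1))fN$. For fixed $S$, the $u_i(S)$ are independent and identically distributed. Their mean $\bar u$ depends only on $|S|$.

Suppose that $\bar u>a\Lambda^2$. Since $\mathbb Ee^{-u_i}\le e^{-\bar u/2}$, the second bound in (13) has probability at most $\exp(\Lambda\omega-c\Lambda^2\omega)$. There are only $e^{O(\Lambda\omega)}$ sets $S$, so whp no such set qualifies.

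Suppose instead that $\bar u\le a\Lambda^2$. Put $\lambda=\ln(1/(a\Lambda^2))=(1-o(1))\Lambda$ and $F_R=\exp(\lambda g(h_i(R))/q)$. The weights $\Pr(R)/\rho$ sum to one over the sets $R$ that contain a given neuron. Finner's inequality (6), followed by the inequality of arithmetic and geometric means, gives
$$\mathbb E\,e^{\lambda u_i/(q\rho)}\le\Big(\sum_R\Pr(R)\,\mathbb EF_R\Big)^{1/\rho}\le(1+e^\lambda\bar u/q)^{1/\rho}\le(1+1/q)^{1/\rho}.$$
Since $x/\rho=fr$, the first bound in (13) has probability at most
$$\exp\big(-(1-\delta-o(1))\,(fr/q)\,f\omega\Lambda\big).$$
These events use disjoint connections for different links and are therefore independent. There are at most $\exp((1+\delta+o(1))Lf\omega\Lambda)$ choices of the sets. By (12), the union bound tends to zero. ∎

Theorems 2 and 3 locate the threshold at
$$fr=q\,L/M .$$
For rings, and for open chains with $L\to\infty$, this is $fr=q$.

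### D. Purely random networks

For short open chains, the threshold exceeds one. Even the complete network then has asymptotically the law of the random network.

**Corollary.** *Assume (1), and fix $q<1$ and $L\ge2$.*

*(a) If $L<1/(1-q)$, then for suitable deterministic $\epsilon$ and $\Theta_b$ the random network whp contains an open chain of $L$ layers that guides synchrony as in Theorem 2(a).*

*(b) If $L>1/(1-q)$, then for any given response function bounded by $q$ it whp contains no transmitting chain of $L$ layers.*

*(c) With linear coupling and (7), it whp contains no transmitting chain of even two layers.*

*Proof.* In case (a), choose $s$ with $1/q<s<L/(L-1)$ and take $f=r=1$. Containing such a chain is a property of the graph alone. It holds whp under $P_s$ by Theorem 2(a), and hence whp in the random network by Theorem 2(b). Parts (b) and (c) are Theorems 3 and 1 with $f=r=1$. ∎

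In [3], greedily selected chains propagated synchrony only after their synapses had been strengthened. In the present model, no selection rule avoids the need for modification beyond $1/(1-q)$ layers, while shorter working chains already exist in the unmodified network.

## IV. Discussion

The threshold has a simple interpretation. A neuron must recognize that it belongs to a layer holding a fraction $a$ of the network, which takes $\ln(1/a)$ nats of evidence. It gathers this evidence from the fraction $q$ of its presynaptic partners in the preceding layer that spike. An anatomist must pay the same price per neuron to tell a long chain from a chance arrangement, and sees a fraction $fr$ of each neuron's inputs. Function therefore forces visibility when the anatomist sees more of the inputs than the neuron does.

This gives an exact form to the proposal of [3] that dendritic nonlinearities substitute for prominent structure. With linear coupling, a working chain is always detectable. With a suitably tuned step nonlinearity, it can be hidden up to the limit that applies to every response function of the same reliability. For $q=0.8$, for instance, a reconstruction of all neurons and three quarters of all synapses can be indistinguishable from random, although a pulse circulates through the whole network.

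The results have several restrictions. They are asymptotic, convergence is slow, and we do not treat the threshold itself. The model assumes equal weights and delays, and independent ground state potentials at every pulse. Inhibition enters only through $p_f$. Our construction changes connection probabilities rather than weights, needs a dendritic threshold far below $\kappa$, and starts from a pulse of nearly the right size. Reconstruction is by random sampling, and the null model is a homogeneous random network.

Finally, the test in Theorem 3 is an exhaustive search. Theorem 2(c) shows that a chain shifts motif counts by a vanishing fraction of their random fluctuations, even in a complete connectome. This suggests, but does not prove, that such chains remain computationally hard to find above the threshold.

## Appendix: Proof of Lemma 1

We use the notation of the proofs of Theorem 2(b,c), and put $z=k/\Lambda^3$ and $m=ka$. Then $\beta z\to0$ and $m/z\to0$.

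### A. A Poisson estimate

**Lemma 2.** *Let $Y$ be a centered Poisson variable with variance $v$. If $B\ge\max(4v,1)$ and $0<\eta\le1/(6B)$, then*
$$\mathbb E\exp(\eta Y^2\mathbf 1\{|Y|\le B\})\le e^{12\eta v}.$$

*Proof.* Let $J=\lfloor1/(3\eta)\rfloor$, so that $J\ge1/(6\eta)\ge B$. Since $\ln\cosh u\ge u^2/3$ for $|u|\le1$, the integrand is at most $\cosh^J(Y/J)=\mathbb E_Ze^{ZY}$, where $Z$ is the average of $J$ independent random signs. For $|Z|\le1$ we have $\mathbb E_Ye^{ZY}\le e^{vZ^2}$. Comparing even moments with those of a Gaussian gives $\mathbb Ee^{vZ^2}\le(1-2v/J)^{-1/2}\le e^{2v/J}$. ∎

### B. Truncation

For $S\subset A_t$ and $S'\subset A_{t+1}$, let $\ell(S,S')$ be the log-likelihood ratio of the connections from $S$ to $S'$. Define $G$ by two conditions. All layers have size at most $(1+\delta)k$, and
$$\ell(S,S')\le I|S||S'|+\delta\Lambda(|S|+|S'|) \tag{14}$$
for every link and all such sets with $|S|,|S'|\ge z$.

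The size condition fails with probability at most $Le^{-\delta^2k/3}$. Assume that it holds. The difference $\ell-I|S||S'|$ equals $b$ times a centered binomial variable, where
$$b=\ln\frac{p_1(1-p)}{p(1-p_1)}\le2\ln y .$$
By (4) and (5), $b^2p_1k=O(\Lambda\ln^2\Lambda)$. Also $|S||S'|\le k(|S|+|S'|)$. The Chernoff bound for $\ell$ with parameter $\Lambda^{-1/2}$ shows that (14) fails for a given pair with probability at most
$$\exp\big(-(\delta\sqrt\Lambda-O(\ln^2\Lambda))(|S|+|S'|)\big).$$
A layer has at most $(2e\Lambda^3)^j$ subsets of size $j\ge z$. Summing over sizes and links gives at most $e^{-z}$. Thus $\Pr(G^c)\le\exp(-N^{\alpha/2})$.

### C. Reduction to overlaps

For independent labelings $\xi,\xi'$,
$$\|\mathcal L'\|_2^2=\mathbb E_{\xi,\xi'}\,\mathbb E_Q\big[\mathcal L_\xi\mathcal L_{\xi'}\mathbf 1_{G(\xi)}\mathbf 1_{G(\xi')}\big].$$
Fix two labelings that obey the size condition. The *cell* $\mathsf c=(t,t')$, for $1\le t,t'\le L$, consists of the neurons with $\xi_i=t$ and $\xi'_i=t'$. Let $\nu_{\mathsf c}$ be its size and $Y_{\mathsf c}=\nu_{\mathsf c}-m$. If $t,t'\le M$, the cell is linked to $\mathsf c^+=(t+1,t'+1)$. Each cell lies in at most two such links. Call a cell *heavy* if $\nu_{\mathsf c}\ge z$, and call a link heavy if both of its cells are.

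On the connections along heavy links, bound the factor of $\mathcal L_\xi$ by (14). The corresponding factor of $\mathcal L_{\xi'}$ has mean one. Every other ordered pair contributes $1+\beta\psi\psi'\le e^{\beta\psi\psi'}$, where $\psi$ and $\psi'$ are evaluated at $\xi$ and $\xi'$. The logarithm of the inner expectation is thus at most
$$\sum_{\text{heavy links}}\big[(I-\beta\psi_*^2)\nu_{\mathsf c}\nu_{\mathsf c^+}+\delta\Lambda(\nu_{\mathsf c}+\nu_{\mathsf c^+})\big]+\beta\sum_{i,j}\psi\psi'+o(1). \tag{15}$$
The error term accounts for the pairs $i=j$, whose total is at most $4\beta na^2=o(1)$ in absolute value.

Let $d_t$ and $d'_{t'}$ be the deviations of the layer sizes from $k$ in the two labelings. Then
$$\sum_ie_t(\xi_i)e_{t'}(\xi'_i)=Y_{tt'}-a(d_t+d'_{t'}).$$
By the definition of $\psi$, the sum $\sum_{i,j}\psi\psi'$ is the sum, over linked cells, of the products of these quantities. Write it as $\sum_{\text{links}}Y_{\mathsf c}Y_{\mathsf c^+}+\mathcal R$.

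The remainder $\mathcal R$ involves six vectors indexed by layers. They are $d$, $d'$, and the four partial row and column sums
$$\sum_{t'\le M}Y_{\cdot,t'},\qquad\sum_{t'\le M}Y_{\cdot,t'+1},\qquad\sum_{t\le M}Y_{t,\cdot},\qquad\sum_{t\le M}Y_{t+1,\cdot}.$$
Each of the four cross terms is $-a$ times a scalar product of entries of $d$ or $d'$ with entries of one of these sums. The remaining term is at most $2a^2L(|d|^2+|d'|^2)$. Since $aL\le1$,
$$\mathcal R\le3a\sum_V|V|^2,$$
where $V$ runs over the six vectors. By the size condition, all their entries are at most $4k$ in absolute value.

We next collect the terms of (15) that involve heavy cells. On a heavy link,
$$\beta(Y_{\mathsf c}Y_{\mathsf c^+}-\psi_*^2\nu_{\mathsf c}\nu_{\mathsf c^+})\le8a\beta k\,\nu_{\mathsf c}=o(1)\,\nu_{\mathsf c}.$$
A link between a heavy cell $\mathsf c$ and a cell that is not heavy contributes at most $\beta z\nu_{\mathsf c}=o(1)\nu_{\mathsf c}$. For the main term, with $\mathsf c=(t,t')$, we use
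$$\nu_{\mathsf c}\nu_{\mathsf c^+}\le(1+\delta)k\,[\pi_t\nu_{\mathsf c}+(1-\pi_t)\nu_{\mathsf c^+}].$$
Take $\pi_t=1/2$ for a ring and $\pi_t=1-t/L$ for an open chain. In both cases each cell receives total weight at most $M/L$. By (11), the coefficient of a heavy $\nu_{\mathsf c}$ is then at most
$$(1+\delta)(1-6\delta)\Lambda+2\delta\Lambda+o(1)\le(1-2\delta)\Lambda .$$

Put $\tilde Y_{\mathsf c}=Y_{\mathsf c}\mathbf 1\{\nu_{\mathsf c}<z\}$. We have shown that $\|\mathcal L'\|_2^2\le2\,\mathbb Ee^{U_1+U_2+U_3}$, where
$$U_1=(1-2\delta)\Lambda\sum_{\mathsf c\text{ heavy}}\nu_{\mathsf c},\qquad U_2=\beta\sum_{\text{links}}\tilde Y_{\mathsf c}\tilde Y_{\mathsf c^+},\qquad U_3=3a\beta\sum_{V,t}V_t^2\,\mathbf 1\{|V_t|\le4k\}.$$

### D. Averaging over overlaps

These are functions of the multinomial table of label pairs, including the label $0$. That table has the law of independent Poisson counts conditioned on their total being $n$, an event of probability at least $1/(e\sqrt n)$. At the cost of a factor $e\sqrt n$, we may therefore use independent Poisson counts. Every cell then has mean $m$.

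Apply Hölder's inequality with exponents $1+\delta,\ \tau,\ \tau$, where $\tau=2(1+\delta)/\delta$.

*Heavy cells.* For $j\ge z$ we have $\Pr(\nu_{\mathsf c}=j)\le(em/j)^j\le(ea\Lambda^3)^j$. Hence
$$\mathbb Ee^{(1+\delta)U_1}\le\Big(1+\sum_{j\ge z}(ea^\delta\Lambda^3)^j\Big)^{L^2}\le(1+e^{-z})^{L^2}\le2 .$$

*Other cells.* Put $\lambda=2\tau\beta$, so that $|\lambda\tilde Y_{\mathsf c}|\le1$. Integrating first over $\mathsf c^+$ and then applying Lemma 2 with $B=z$ gives
$$\mathbb Ee^{\lambda\tilde Y_{\mathsf c}\tilde Y_{\mathsf c^+}}\le\mathbb Ee^{m\lambda^2\tilde Y_{\mathsf c}^2}+e^{-z}\le\exp(12\lambda^2m^2+e^{-z}).$$
There are $M^2\le a^{-2}$ links, and each cell lies in at most two. Finner's inequality with weights $1/2$ yields
$$\mathbb Ee^{\tau U_2}\le\exp(6\lambda^2k^2+o(1))=\exp(O(\Lambda^4)).$$

*Remainder.* Separate the six vectors by Hölder's inequality. The entries of each vector are independent centered Poisson variables with variance at most $k$. Lemma 2 with $B=4k$ and $\eta=18\tau a\beta$ gives
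$$\mathbb Ee^{\tau U_3}\le\exp(O(a\beta kL))=\exp(O(\Lambda^2)).$$

Altogether $\|\mathcal L'\|_2^2\le C\sqrt n\,\exp(O(\Lambda^4))\le\exp(O(\ln^4N))$. ∎
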